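\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\X}{\mathsf{X}}

\begin{document}

\title[Convergence of signed block PMMH]{A Short Convergence Proof for the Signed Block Pseudo-Marginal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signed block pseudo-marginal algorithm estimates posterior expectations from likelihood estimates that may be negative, refreshing one block of random numbers per iteration. Quiroz, Tran, Villani, Kohn and Dang establish its convergence by a nested induction over iterations and blocks. We replace that argument by a comparison with a product kernel, whose powers factorize. The comparison treats every number of blocks at once, and gives irreducibility and aperiodicity in the same step. A few more lines remove a restrictive condition on the proposal. The published statement needs three repairs, concerning zeros of the estimator, the moment condition in the strong law and the centring in the central limit theorem. We prove the repaired theorem and show by counterexamples that it fails without each repair.
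\\
\noindent\textsc{Keywords}: Block-Poisson estimator, Central limit theorem, Ergodicity, Pseudo-marginal MCMC, Sign correction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a dataset is large, most of the cost of a Metropolis-Hastings (MH) iteration lies in the likelihood, and it is natural to estimate the likelihood from a subsample. \citet{quiroz2021} do so with their block-Poisson estimator, which is unbiased but can be negative. Their sampler, the signed block pseudo-marginal MH (PMMH) algorithm, runs on the absolute value of the estimate, redraws one of $G$ blocks of random numbers in each iteration, and weights the output by the recorded signs.

The method is justified by their Theorem~S1, which asserts reversibility, convergence in total variation, a strong law and a Central Limit Theorem (CLT). Its hypotheses concern an idealized MH chain on the parameter alone, the \emph{marginal chain}. The substance of the proof is to transfer irreducibility and aperiodicity from that chain to the one actually simulated. This is done by induction on the number of iterations for $G=1$, then for $G=2$, and then by a further induction on $G$ that tracks unions of rectangles with one block held fixed.

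We show that this bookkeeping can be avoided. Up to a positive factor, the kernel of the sampler dominates $K\otimes Q$, where $K$ describes the accepted moves of the marginal chain and $Q$ redraws a random block. A positive factor has no effect on which sets can be reached, and
\[
(K\otimes Q)^t=K^t\otimes Q^t\geq G^{-G}\,K^t\otimes p_U\qquad (t\geq G),
\]
where $p_U$ is the law of a completely fresh set of random numbers. This has three consequences. First, the number of blocks enters only through a constant. Second, the bound applies to all measurable sets, not only to rectangles. Third, every set of positive measure can be reached at \emph{all} large times, so aperiodicity needs no separate argument. The only results we quote are the convergence theorem, ergodic theorem and reversible CLT for general Markov chains, on which the original proof also relies.

Section~\ref{sec:previous} discusses related work. Section~\ref{sec:algorithm} defines the algorithm and states the results. Section~\ref{sec:applications} treats the block-Poisson estimator and gives the counterexamples, and Section~\ref{sec:conclusions} concludes. A supplement states the quoted results (Section~\ref{app:standard}) and contains the proofs (Section~\ref{app:proofs}).

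\section{Previous research}\label{sec:previous}

Pseudo-marginal sampling originates with \citet{lin2000} and \citet{beaumont2003}. \citet[Theorem~1]{andrieu2009} prove that the sampler inherits irreducibility and aperiodicity from the marginal chain when all random numbers are redrawn together and every state has a positive rejection probability. They compare accessible sets by induction, and \citet{quiroz2021} extend the induction to blocks. These two proofs are the closest to ours that we know of, and we take from them the use of the inequality $1\wedge ab\geq(1\wedge a)(1\wedge b)$. Our bound on $Q^t$ is the familiar observation that a random scan can reproduce a systematic one; see e.g.\ \citet{roberts1997}.

\citet{deligiannidis2018} correlate successive likelihood estimates by an autoregressive proposal, and \citet{tran2016} do so by blocking. \citet{andrieu2015} show that estimating the likelihood cannot increase the mean acceptance rate. The proof of our Corollary~\ref{cor:weak} uses an extreme case of this idea.

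\citet{lyne2015}, following \citet{lin2000}, develop the sign correction for Bayesian inference and obtain a CLT by the delta method. \citet{yang2022} apply the signed block algorithm to doubly intractable models. \citet{lu2026} state the strong law for a signed sampler under the moment condition used below, taking ergodicity of the sampler as a hypothesis. Our treatment of the ratio estimator is the standard one for self-normalized importance sampling; see e.g.\ \citet{vihola2020}.

\section{The signed block PMMH algorithm}\label{sec:algorithm}

\subsection{The target and the two chains}
Let $p_\Theta$ be a prior on a Borel set $\Theta\subset\mathbb{R}^p$, let $L$ be the likelihood, and let $\pi(d\theta)\propto L(\theta)p_\Theta(d\theta)$ be the posterior. The random numbers $u=(u_1,\dots,u_G)$ consist of $G$ independent blocks, with values in Borel spaces and joint law $p_U$. All sets and functions are measurable. The estimator $\wh L$ is real valued and satisfies $\int\wh L(\theta,u)p_U(du)=L(\theta)$. Put
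\[
C(\theta)\coloneqq\int|\wh L(\theta,u)|\,p_U(du),\qquad \ov C\coloneqq\int C(\theta)\,p_\Theta(d\theta).
\]
As in \citet{quiroz2021}, $\ov C$ is taken to be finite, and the target of the sampler is the probability measure $\ov\pi\coloneqq|\wh L|\,(p_\Theta\otimes p_U)/\ov C$. With $x=(\theta,u)$ we write it as
\begin{equation}\label{eq:target}
\ov\pi(dx)=w(x)\,\nu(d\theta)\,p_U(du),\qquad
\nu(d\theta)\coloneqq\frac{C(\theta)p_\Theta(d\theta)}{\ov C},\qquad
w(x)\coloneqq\frac{|\wh L(x)|}{C(\theta)}.
\end{equation}
Thus $\int w(\theta,u)p_U(du)=1$, and $\nu$ is the $\theta$-marginal of $\ov\pi$.

Let $q_\Theta$ be a proposal kernel on $\Theta$. Following \citet{tierney1998}, write
\[
\nu(d\theta)q_\Theta(\theta;d\theta')=g(\theta,\theta')M(d\theta,d\theta')
\]
with $M$ a symmetric $\sigma$-finite measure, for example the left side plus its transpose. The MH ratio is $r(\theta,\theta')\coloneqq g(\theta',\theta)/g(\theta,\theta')$, set to $1$ when the denominator vanishes. The \emph{marginal chain} is the MH chain with invariant law $\nu$ and kernel
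\[
P(\theta;\cdot)\coloneqq K(\theta;\cdot)+\big(1-K(\theta;\Theta)\big)\delta_\theta,\qquad
K(\theta;d\theta')\coloneqq\big(1\wedge r(\theta,\theta')\big)q_\Theta(\theta;d\theta').
\]

Let $Q$ be the kernel that picks one block of $u$ uniformly at random and redraws it. The measure $p_U(du)Q(u;du')$ is symmetric, because the old and new values of the chosen block are exchangeable given the other blocks. In particular, $p_UQ=p_U$. The \emph{block chain} lives on $\X\coloneqq\{w>0\}$. From $x$ it draws $\theta'\sim q_\Theta(\theta;\cdot)$ and $u'\sim Q(u;\cdot)$ independently, moves to $x'=(\theta',u')$ with probability
\begin{equation}\label{eq:accept}
\alpha(x,x')\coloneqq 1\wedge\left(r(\theta,\theta')\frac{w(x')}{w(x)}\right),
\end{equation}
and otherwise stays at $x$. The intractable function $C$ cancels in \eqref{eq:accept}. We denote the kernel of this chain by $\ov P$ and its iterates by $X_i=(\theta^{(i)},u^{(i)})$. With $S\coloneqq\mathrm{sign}(\wh L)$, the estimate of the posterior mean of $\psi(\theta)$ is
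\[
\wh\E_\pi[\psi]\coloneqq\frac{\sum_{i=1}^N\psi(\theta^{(i)})S(X_i)}{\sum_{i=1}^NS(X_i)},
\]
defined arbitrarily when the denominator is zero.

\subsection{Convergence of the algorithm}

\begin{assumption}\label{ass:main}$~$
\begin{enumerate}[topsep=0pt,label={\emph{(\roman*)}}]
\item $0<C(\theta)<\infty$ for every $\theta$.
\item Whenever $\nu(B)>0$ and $P(\theta;B)>0$, also $K(\theta;B)>0$.
\item Either $\wh L\neq0$ almost everywhere with respect to $p_\Theta\otimes p_U$, or $G=1$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are Assumption~S1 of \citet{quiroz2021}. Part (iii) is discussed in Section~\ref{subsec:relation}. We do not need $\wh L$ to factorize over the blocks.

For $A\subset\X$, let $f_A(\theta)\coloneqq p_U\{u:(\theta,u)\in A\}$. By \eqref{eq:target}, $\ov\pi(A)>0$ implies $\E_\nu[f_A]>0$. The following lemma reduces the question of reaching $A$ to a question on $\Theta$ alone.

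\begin{lemma}\label{lem:product}
Under Parts (i) and (iii) of Assumption~\ref{ass:main}, there is a set $\X_0\subset\X$ with $\ov\pi(\X_0)=1$ such that, for all $x=(\theta,u)\in\X_0$, $A\subset\X$ and $t\geq G$,
\[
K^tf_A(\theta)>0\quad\Longrightarrow\quad\ov P^{\,t}(x;A)>0.
\]
\end{lemma}

\begin{thm}\label{thm:main}
Let the marginal chain be irreducible and aperiodic, and let Assumption~\ref{ass:main} hold.
\begin{enumerate}[topsep=0pt,label={\emph{(\roman*)}}]
\item The block chain is reversible with respect to $\ov\pi$.
\item $\|\ov P^{\,t}(x;\cdot)-\ov\pi\|_{\mathrm{TV}}\to0$ for $\ov\pi$-almost every $x$.
\item If $\E_{\ov\pi}[|\psi|]<\infty$, then $\wh\E_\pi[\psi]\to\E_\pi[\psi]$ almost surely.
\item Let $\E_{\ov\pi}[\psi^2]<\infty$, put $h\coloneqq(\psi-\E_\pi[\psi])S$, and let $\Gamma_j$ be the lag-$j$ autocovariance of $h(X_i)$ in stationarity. If the series
\[
\Var_{\ov\pi}(h)\,\mathrm{IF}_{\ov\pi,h}\coloneqq\Gamma_0+2\sum_{j\geq1}\Gamma_j
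\]
converges, then
\[
\sqrt N\big(\wh\E_\pi[\psi]-\E_\pi[\psi]\big)\stackrel{d}{\to}
\mathcal N\left(0,\frac{\Var_{\ov\pi}(h)\,\mathrm{IF}_{\ov\pi,h}}{(2\tau-1)^2}\right),
\]
where $\tau\coloneqq\ov\pi(S=1)$ and $2\tau-1=\E_{\ov\pi}[S]>0$.
\end{enumerate}
In Parts (iii) and (iv), the chain may start from $\ov\pi$ or from any $x$ at which the convergence in Part (ii) holds.
\end{thm}

Assumption~\ref{ass:main}(ii) excludes some ordinary proposals. If $\nu=\mathcal N(0,1)$ and $q_\Theta(\theta;\cdot)$ is uniform on $[\theta-1,\theta+1]$, it fails for $\theta=0$ and $B=\{0\}\cup[2,3]$. Lemma~\ref{lem:product} also shows that only the case $B=\Theta$ is needed.

\begin{cor}\label{cor:weak}
Theorem~\ref{thm:main} remains true when Assumption~\ref{ass:main}(ii) is weakened to $K(\theta;\Theta)>0$ for every $\theta$.
\end{cor}

A point with $K(\theta;\Theta)=0$ is absorbing, so irreducibility implies the weaker condition unless $\nu$ is a point mass.

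\subsection{Relation to the published statement}\label{subsec:relation}
Theorem~\ref{thm:main} is Theorem~S1 of \citet{quiroz2021}, with the starting points made explicit and without the hypothesis $\E_{\ov\pi}[S]\neq0$, which always holds. It also contains three repairs. Section~\ref{sec:applications} shows that the statement is false if any one of them is omitted.

First, Assumption~\ref{ass:main}(iii) is not listed in the original. It is implicit there in a stronger form, since the sign takes values in $\{-1,1\}$ and the proof works with $\log|\wh L|$.

Second, the original strong law assumes $\E_\pi[|\psi|]<\infty$, whereas the ergodic theorem requires integrability under $\ov\pi$. The two conditions agree when $C/L$ is bounded, in particular when $\wh L\geq0$.

Third, the original CLT has $\psi S$ in place of $h$. The two versions agree when $\E_\pi[\psi]=0$ or $S\equiv1$. In general, Part (iv) is the original statement applied to $\psi-\E_\pi[\psi]$, which has the same estimation error as $\psi$. Note also that $\tau$ is a probability under $\ov\pi$, not under $p_U$.

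\section{Applications}\label{sec:applications}

\subsection{The block-Poisson estimator}
Write $\log L(\theta)=q(\theta)+d(\theta)$, where $q$ is a control variate and both terms are finite. Let $\wh d_m(\theta)$ be an unbiased estimator of $d(\theta)$ based on a random batch of $m$ observations. For $a\in\mathbb R$ and a positive integer $\lambda$, the estimator of \citet{quiroz2021} is
\[
\wh L_B=\exp(q+a+\lambda)\prod_{l=1}^{\lambda}\prod_{j=1}^{\mathcal X_l}\frac{\wh d_m^{\,(j,l)}-a}{\lambda},
\]
with independent batches and independent $\mathcal X_l\sim\mathrm{Pois}(1)$. The total number of batches is $\mathrm{Pois}(\lambda)$, so the Poisson generating function gives $\E[\wh L_B]=L$ and
\[
C=\exp\big(q+a+\E[|\wh d_m-a|]\big)=L\exp\big(2\E[(a-\wh d_m)^+]\big).
\]
Hence Assumption~\ref{ass:main}(i) holds. Part (iii) of the assumption holds if, for each of the finitely many possible batches, the set $\{\theta:\wh d_m(\theta)=a\}$ has prior measure zero. The moment condition of the strong law becomes $\E_\pi\big[|\psi|\exp(2\E[(a-\wh d_m)^+])\big]<\infty$, and $\ov C<\infty$ is the case $\psi\equiv1$.

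\subsection{Example 1: Zeros can trap the chain}
Take $\Theta=\{0,1\}$ and $L\equiv1$, with uniform prior and uniform proposal. Let $G=2$, let $u_1,u_2$ be uniform on $\{0,1\}$, and put $\wh L(\theta,u)=\prod_{i=1}^2 2\cdot\mathbf 1\{u_i=\theta\}$. Then $C\equiv1$ and $K=P$, and the marginal chain is an iid sequence. All hypotheses except Assumption~\ref{ass:main}(iii) therefore hold. However, $\X=\{(0,0,0),(1,1,1)\}$, and these two states differ in both blocks. The block chain never moves.

\subsection{Example 2: The moment condition and the centring}
Take $\Theta=\{1,2,\dots\}$, $p_\Theta(\{k\})=L(k)=2^{-k}$, $q_\Theta(\theta;\cdot)=p_\Theta$ and $G=1$. Let $\wh L(k,U)=\pm1$ with probabilities $(1\pm2^{-k})/2$. Then $w\equiv1$, $\nu=p_\Theta$ and every proposal is accepted. Assumption~\ref{ass:main} holds and $X_1,X_2,\dots$ are iid from $\ov\pi$. Moreover, $\pi(\{k\})=3\cdot4^{-k}$ and $\E_{\ov\pi}[S]=1/3$.

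For $\psi(k)=2^k$ we have $\E_\pi[|\psi|]=3$ but $\E_{\ov\pi}[|\psi|]=\infty$. By the second Borel-Cantelli lemma, almost surely $\psi(\theta^{(N)})>N$ infinitely often. The averages of $\psi S$ then have no finite limit, while those of $S$ tend to $1/3$. So $\wh\E_\pi[\psi]$ has no finite limit.

For $\psi\equiv1$ the estimation error is zero for all large $N$. The uncentred formula gives the limiting variance $\Var_{\ov\pi}(S)/\E_{\ov\pi}[S]^2=8$.

\section{Conclusions}\label{sec:conclusions}

For the purpose of deciding which sets the signed block PMMH algorithm can reach, the parameter and the random numbers may be treated as if they moved independently. This gives a short proof of convergence for any number of blocks, and shows that an irreducible and aperiodic marginal chain is essentially all that is required when the estimator is almost everywhere nonzero. The argument is qualitative, and the constant $G^{-G}$ should not be read as a mixing rate.

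\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Standard results on Markov chains}\label{app:standard}

Let $T$ be a Markov kernel on a Borel space with invariant probability $\mu$. Say that $T$ is \emph{irreducible from $x$} if each set $A$ with $\mu(A)>0$ has $T^t(x;A)>0$ for some $t\geq1$, and \emph{irreducible} if this holds for every $x$. The latter is equivalent to $\phi$-irreducibility for some $\phi$ \citep[Proposition~A.1]{scheutzow2020}. A \emph{cycle} consists of $k\geq2$ disjoint sets $D_1,\dots,D_k$ such that $\mu(D_1)>0$ and $T(x;D_{j+1})=1$ for all $x\in D_j$, with indices modulo $k$. The kernel is \emph{aperiodic} if it has no cycle.

Besides Birkhoff's ergodic theorem, we use the following two results.
\begin{enumerate}[topsep=2pt,label={(\Alph*)}]
\item If $T$ is aperiodic and irreducible from $\mu$-almost every point, then $\|T^t(x;\cdot)-\mu\|_{\mathrm{TV}}\to0$ for $\mu$-almost every $x$. This is \citet[Theorem~4]{roberts2004}, applied on an absorbing set of full measure; see also \citet[Theorem~2.18]{scheutzow2020}.
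\item Let $(X_i)$ be a stationary, ergodic and reversible Markov chain, and let $h(X_0)$ have mean zero and finite variance. If $N^{-1}\Var\big[\sum_{i=1}^Nh(X_i)\big]\to\sigma^2<\infty$, then $N^{-1/2}\sum_{i=1}^Nh(X_i)\stackrel{d}{\to}\mathcal N(0,\sigma^2)$ \citep{kipnis1986}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $R(x;dx')\coloneqq K(\theta;d\theta')Q(u;du')$. Since $1\wedge ab\geq(1\wedge a)(1\wedge b)$ for $a,b\geq 0$,
\[
\ov P(x;dx')\geq\left(1\wedge\frac{w(x')}{w(x)}\right)R(x;dx'),
\]
and the factor in brackets is positive for $x,x'\in\X$. It is therefore enough to show that $R$ gives positive mass to the $t$-step paths from $x$ that stay in $\X$ and end in $A$.

Suppose that $\wh L\neq0$ almost everywhere, so that $(\nu\otimes p_U)(\X^c)=0$. From $\nu K\leq\nu P=\nu$ and $p_UQ=p_U$ we get $(\nu\otimes p_U)R^j\leq\nu\otimes p_U$ for all $j$. Hence
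\[
\X_0\coloneqq\{x\in\X:R^j(x;\X^c)=0\text{ for all }j\geq1\}
\]
has full measure. Next, $Q^t(u;\cdot)\geq G^{-G}p_U$ for $t\geq G$, because with probability $G^{-G}$ the last $G$ steps redraw blocks $1,\dots,G$ in this order. For $x\in\X_0$ the mass in question is thus
\[
R^t(x;A)=\big(K^t(\theta;\cdot)\otimes Q^t(u;\cdot)\big)(A)\geq G^{-G}K^tf_A(\theta)>0.
\]

If instead $G=1$, take $\X_0=\X$. Now $Q(u;\cdot)=p_U$, so the mass is the integral of $f_\X(\theta_1)\cdots f_\X(\theta_{t-1})f_A(\theta_t)$ against $K(\theta;d\theta_1)\cdots K(\theta_{t-1};d\theta_t)$. It is positive because $K^tf_A(\theta)>0$, and because $C>0$ implies $f_\X>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i). Accepted moves contribute
\[
\min\big\{w(x)g(\theta,\theta'),\,w(x')g(\theta',\theta)\big\}\,M(d\theta,d\theta')\,p_U(du)Q(u;du')
\]
to $\ov\pi(dx)\ov P(x;dx')$, and rejections contribute a measure on the diagonal. Both are symmetric in $x$ and $x'$.

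Part (ii). By (A), $P^t(\theta;\cdot)\to\nu$ in total variation for all $\theta$ in a set $\Theta_0$ with $\nu(\Theta_0)=1$. Fix $x=(\theta,u)\in\X_0$ with $\theta\in\Theta_0$; such points have full $\ov\pi$-measure. Let $A\subset\X$ have $\ov\pi(A)>0$.

If $f\geq0$ and $\E_\nu[f]>0$, then Assumption~\ref{ass:main}(ii) with $B=\{f>0\}$ says that $Pf$ and $Kf$ are positive at the same points. Applying this in turn to $f_A,Pf_A,P^2f_A,\dots$, which all have the same positive mean under $\nu$, gives
\begin{equation}\label{eq:support}
P^tf_A(\theta)>0\quad\Longrightarrow\quad K^tf_A(\theta)>0.
\end{equation}
Since $P^tf_A(\theta)\to\E_\nu[f_A]>0$, Lemma~\ref{lem:product} yields
\[
\ov P^{\,t}(x;A)>0\quad\text{for all sufficiently large }t.
\]
So $\ov P$ is irreducible from almost every point. Taking $A=D_1$ and $x\in D_1$ shows that there is no cycle. Part (ii) follows from (A).

Parts (iii) and (iv). Because $S|\wh L|=\wh L$, unbiasedness and Fubini's theorem give
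\[
\E_{\ov\pi}[S]=\frac1{\ov C}\int L\,dp_\Theta>0,\qquad
\E_{\ov\pi}[\psi S]=\frac1{\ov C}\int\psi L\,dp_\Theta=\E_\pi[\psi]\,\E_{\ov\pi}[S].
\]
Thus $h=(\psi-\E_\pi[\psi])S$ has mean zero under $\ov\pi$, and
\[
\wh\E_\pi[\psi]-\E_\pi[\psi]=\frac{N^{-1}\sum_{i=1}^Nh(X_i)}{N^{-1}\sum_{i=1}^NS(X_i)}
\]
whenever the denominator is nonzero. The stationary chain is ergodic by Part (ii). By Birkhoff's theorem, the numerator tends to $0$ and the denominator to $\E_{\ov\pi}[S]=2\tau-1$ almost surely, which is Part (iii). The quantity $N^{-1}\Var[\sum_{i=1}^Nh(X_i)]$ is the average of the first $N$ partial sums of $\Gamma_0+2\sum_j\Gamma_j$, so it converges to the sum of that series. Part (iv) follows from (B) and Slutsky's theorem.

Now start the chain at $x$. The law of $(X_t,X_{t+1},\dots)$ is within $\|\ov P^{\,t}(x;\cdot)-\ov\pi\|_{\mathrm{TV}}$ of the stationary law. Deleting the first $t$ terms affects neither the limits of the two averages nor the limiting distribution of $N^{-1/2}\sum_{i=1}^Nh(X_i)$. Letting $N\to\infty$ and then $t\to\infty$ extends both parts to every $x$ at which Part (ii) holds.
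\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Assumption~\ref{ass:main}(ii) was used only for \eqref{eq:support}, so it suffices to check the hypotheses of (A) for $\ov P$.

Let $\ov\pi(A)>0$ and $F\coloneqq\sum_{j\geq0}K^jf_A$. Since $KF\leq F$, neither an accepted nor a rejected move of the marginal chain can leave $\{F=0\}$. This set is disjoint from $\{f_A>0\}$, which has positive $\nu$-measure, so it is empty by irreducibility. As $K(\theta;\Theta)>0$ for every $\theta$, it follows that $K^GF=\sum_{t\geq G}K^tf_A$ is positive everywhere. By Lemma~\ref{lem:product}, $\ov P$ is irreducible from every point of $\X_0$.

Suppose that $\ov P$ has a cycle. The union of its sets meets $\X_0$ and cannot be left, so it has full measure. On this union a rejection has probability zero. Hence
\[
r(\theta,\theta')\,w(\theta',u')\geq w(\theta,u)
\]
almost everywhere with respect to $\nu(d\theta)q_\Theta(\theta;d\theta')p_U(du)Q(u;du')$, the inequality being trivial where $w(\theta,u)=0$. Both $u$ and $u'$ have law $p_U$, so integrating them out gives $r\geq1$ almost everywhere. The stationary marginal chain therefore never rejects, and for $\nu$-almost every $\theta$ we have $K^t(\theta;\cdot)=P^t(\theta;\cdot)$ for all $t$. Then \eqref{eq:support} holds after removing a null set from $\Theta_0$, and the proof of Part (ii) shows that $\ov P$ has no cycle, a contradiction.
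\end{proof}

\end{document}
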